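# The linear rate model is exact at any synaptic strength for sparse noisy binary networks with a globally stable working point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rate models describe the covariances of binary, Hawkes and integrate-and-fire networks alike. They are derived by linearization and are therefore expected to hold only for weak synapses. We show that binary neurons do not need this assumption. We consider asynchronously updated neurons with a conduction delay and any gain function bounded away from 0 and 1. On every finite network without undirected loops, the covariance functions are exactly those of a linear rate model with input noise. Its couplings are averaged slopes of the gain, and its noise is uncorrelated across neurons, with an explicit spectrum. The result extends to the stationary state of recurrent random networks of $N\to\infty$ neurons with fixed in-degrees independent of $N$, provided the population equation has a globally stable fixed point. At any synaptic strength, the $N\times N$ covariance matrix agrees with that of the linear model up to $o(N)$ in trace norm. If the fixed point is also linearly stable, we obtain the population-averaged covariances to order $1/N$. They have the output-noise form for fixed in-degree and the input-noise form if the out-degree is fixed as well. At arbitrary coupling these formulas describe covariances across trials, with $N\to\infty$ taken before the long-time limit. For the plain stationary average we need an additional contraction condition. Finally, exactness depends on the neuron model: it fails for refractory spiking neurons, and for inhibited rectifying Hawkes neurons, that respond to a common Poisson input.

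**Keywords:** correlations, binary neuron, linear rate model, strong synapses, sparse networks, entropy inequality, Hawkes process

## 1. Introduction

Much of our understanding of correlated activity in recurrent networks comes from linear theories. They exist for point processes (Hawkes, 1971; Pernice et al., 2011), binary neurons (Ginzburg and Sompolinsky, 1994) and integrate-and-fire neurons (Trousdale et al., 2012). Grytskyy et al. (2013) showed that they fall into two classes: binary neurons map to a linear rate model with input noise, and spiking neurons to one with output noise. They also found that averaging the slope of the gain over the input fluctuations improves the accuracy. Their guiding question was which properties of covariances are generic and which belong to a particular model. A comparison at linear order leaves open whether the models also agree in the validity of the linear description.

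Existing justifications of this description make single synapses weak. For binary networks the input is then nearly Gaussian (Renart et al., 2010; Mézard and Sakellariou, 2011; Dahmen et al., 2016). For couplings of order $N^{-1/2}$, equivalence to a linear network was proposed by Shen and Hu (2025) and derived with the cavity method by Clark (2026); see Wakhloo and Mizera (2026) for spiking networks. Coelho et al. (2026) give rigorous results for a linear gain and couplings of order $1/N$. For non-linear Hawkes processes, corrections are known as a perturbation series (Kordovan and Rotter, 2020).

In sparse networks with strong synapses there is no such small parameter. Inputs are not Gaussian, and connected neurons have covariances of order one. Theory for this regime has concentrated on single neurons and on the mean activity (Derrida et al., 1987; Metz, 2025). Farkhooi and Stannat (2017) approximate the population fluctuations by an Ornstein-Uhlenbeck process.

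Here we prove that, for binary neurons with a globally stable working point, the linear rate model is asymptotically exact in this regime. Like Shen and Hu and Clark, we subtract the linear response from each activity and show that the residuals are uncorrelated. The reason is a different one: every function of one binary variable is affine. Non-linear terms thus involve at least two inputs, and in a sparse network a pair of neurons is correlated through only one of them.

The article proceeds as follows. Section 2 defines the models and solves networks without loops. Section 3 treats the stationary state of recurrent networks, and Section 4 their population averages. Section 5 turns to spiking neurons. The appendix determines the working point by an entropy argument that builds on Bowen (2010) and Backhausz and Szegedy (2018, 2019).

## 2. Covariance structure of binary networks

### 2.1 Definition of models

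Time is measured in units of the mean update interval, and $d\ge0$ is the delay. Let $h(t)=\theta(t)e^{-t}$, with the Heaviside function $\theta$, and $h_d(t)=h(t-d)$. Their Fourier transforms are $H=(1+i\omega)^{-1}$ and $H_d=e^{-i\omega d}H$.

Neuron $i$ has a state $n_i\in\{0,1\}$, at most $K$ inputs, and a gain $F_i$ that is a function of the states of these inputs. Throughout,

$$\varepsilon\le F_i\le1-\varepsilon\quad\text{for some }0<\varepsilon<\tfrac12,\qquad \vartheta:=(1-2\varepsilon)^2<1 .$$

An example is $F_i=\phi(\sum_kJ_{ik}n_k)$ with $\phi(u)=\frac12+\frac12\tanh\beta(u-u_0)$, for any finite $\beta$ and weights.

Each neuron has an independent *clock*: a Poisson process of unit rate whose ticks carry independent marks, uniform on $[0,1]$. At a tick at time $t$, the gain is evaluated on the inputs just before $t-d$. The state becomes 1 if the mark is below the gain, and 0 otherwise.

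In an interval of length $d+1$ it happens with positive probability that all marks are below $\varepsilon$ and every neuron ticks within the first unit of time. This erases the past. Hence there is a unique stationary state, and in it $n_i$ is a causal function of the clocks of the ancestors of $i$. We count $i$ among its own ancestors. Brackets $\langle\cdot\rangle$ average over clocks, $\mathcal F_t$ is the history of all clocks up to time $t$, and

$$c_{ij}(t)=\mathrm{Cov}(n_i(t),n_j(0)).$$

The linear rate model (LRM) with input noise is

$$\mathbf r=h_d*\mathbf w\mathbf r+h*\mathbf x,\tag{1}$$

where the $x_i$ are mutually uncorrelated stationary noises with spectra $D_i(\omega)$. Its cross spectrum is

$$\mathbf C(\omega)=(H_d^{-1}-\mathbf w)^{-1}\,\mathbf D\,(H_d^{-1}-\mathbf w)^{-\dagger},\qquad \mathbf D=\mathrm{diag}(D_i).\tag{2}$$

For output noise, $H_d^{-1}-\mathbf w$ is replaced by $1-H_d\mathbf w$.

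### 2.2 Expansion around the working point

We extend each gain to real arguments as the polynomial that is affine in every input. Suppose $a_i=F_i(\mathbf a)$, and put $v_i=a_i(1-a_i)$ and $\delta n_i=n_i-a_i$. Then, without approximation,

$$F_i(\mathbf n)=a_i+\sum_kw_{ik}\,\delta n_k+\sum_{|U|\ge2}F_{i,U}\prod_{k\in U}\delta n_k .\tag{3}$$

Here $U$ runs over sets of inputs, $F_{i,U}=\partial_UF_i(\mathbf a)$ and $w_{ik}=F_{i,\{k\}}$. In the example above, $w_{ik}$ is the mean of $\phi(u+J_{ik})-\phi(u)$ over the summed input $u$ from the other synapses. It is the finite-difference version of the averaged slope of Grytskyy et al. We also define

$$\Psi_i(\mathbf q)=\sum_{U\ne\emptyset}F_{i,U}^2\prod_{k\in U}q_k .$$

Say that a real random variable has *level* $\lambda$ if its mean $z$ lies in $[0,1]$ and its variance is at most $\lambda z(1-z)$. The following lemma is a variance analogue of signal decay in noisy circuits (Evans and Schulman, 1999).

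**Lemma 1.** *If the $X_k$ are independent and have level $\lambda\le1$, then $F_i(\mathbf X)$ has mean $F_i(E\mathbf X)$ and level $\vartheta\lambda$. A weighted average of arbitrarily dependent variables of level $\lambda$ has level $\lambda$.*

*Proof.* Expand $F_i$ around $\mathbf z=E\mathbf X$ as in (3). The products are centered and orthogonal, so the variance is $\sum_{U\neq\emptyset}(\partial_UF_i(\mathbf z))^2\prod_{k\in U}\mathrm{Var}X_k$. This is at most $\lambda$ times the variance for independent binary inputs with means $\mathbf z$. With $f=F_i(\mathbf z)$, the latter equals

$$f(1-f)-E[F_i(1-F_i)]\le f(1-f)-\varepsilon(1-\varepsilon)\le\vartheta f(1-f).$$

The second claim follows from the triangle inequality for standard deviations and the concavity of $\sqrt{z(1-z)}$. ∎

In particular $\Psi_i(\mathbf v)\le\vartheta v_i$. Inspecting each monomial gives, for $0\le\lambda\le1$,

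$$\begin{aligned}0\le q_k\le\lambda v_k\ \text{ for all }k&\ \Longrightarrow\ \Psi_i(\mathbf q)\le\vartheta\lambda v_i,\\ -\lambda v_k\le q_k\le v_k\ \text{ for all }k&\ \Longrightarrow\ \Psi_i(\mathbf q)\ge-\vartheta\lambda v_i .\end{aligned}\tag{4}$$

### 2.3 Networks without loops

A *loop* is a cycle in the graph obtained by ignoring the directions of synapses. Without loops, $a_i=F_i(\mathbf a)$ determines $\mathbf a$ recursively.

**Theorem 1.** *In a finite network without loops, $\langle n_i\rangle=a_i$ and the cross spectrum is exactly (2). The autocovariances $q_i=c_{ii}$ and the noise spectra are given by*

$$q_i(t)=v_ie^{-|t|}+\tfrac12\int\big(e^{-|t-s|}-e^{-|t|-|s|}\big)\,\Psi_i(\mathbf q(s))\,ds,\tag{5}$$

$$D_i(\omega)=\rho_i^2+\sum_{|U|\ge2}F_{i,U}^2\int e^{-i\omega s}\prod_{k\in U}q_k(s)\,ds,\qquad \rho_i^2=2v_i-\int e^{-|s|}\,\Psi_i(\mathbf q(s))\,ds.\tag{6}$$

*Proof.* The inputs of $i$ have disjoint sets of ancestors, none of which contains $i$. They are therefore independent of one another and of the clock of $i$. Induction gives $\langle n_i\rangle=a_i$.

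Define the residuals

$$\boldsymbol\xi=\delta\mathbf n-h_d*\mathbf w\,\delta\mathbf n.\tag{7}$$

The time since the last tick has density $h$. Averaging over the clock of $i$ alone thus turns $n_i$ into $h_d*F_i(\mathbf n)$. By (3), it turns $\xi_i$ into

$$\zeta_i=h_d*\sum_{|U|\ge2}F_{i,U}\prod_{k\in U}\delta n_k.\tag{8}$$

Suppose $i$ is not an ancestor of $j$, and let $Y$ be a bounded function of the clocks of the ancestors of $j$. Then $\langle\xi_i(t)Y\rangle=\langle\zeta_i(t)Y\rangle$. At most one input of $i$ shares an ancestor with $j$, because two such inputs would close a loop through $i$. Every product in (8) therefore contains a centered factor that is independent of the other factors and of $Y$. Hence

$$\langle\xi_i(t)\,Y\rangle=0.\tag{9}$$

Of two distinct neurons, at least one is not an ancestor of the other. So the residuals are mutually uncorrelated at all lags, and (7) has the form (1). Since $\mathbf w$ is nilpotent, (2) follows, with $|H|^2D_i$ the spectrum of $\xi_i$.

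By (9), $\xi_i$ is also uncorrelated with the inputs of $i$. If $S_i$ denotes the Fourier transform of $q_i$, this gives

$$S_i=|H|^2\Big(D_i+\sum_kw_{ik}^2S_k\Big).\tag{10}$$

Let $t>0$, and let $u,u'$ be the last ticks of $i$ before $t$ and before $0$. They coincide with probability $e^{-t}$, which contributes $v_ie^{-t}$ to $q_i(t)$. Otherwise their marks are independent, and by (3) the contribution is $\Psi_i(\mathbf q(u-u'))$. On this event $s=u-u'>0$ has density

$$\int_0^{\min(t,s)}e^{-(t-u)}e^{-(s-u)}du=\tfrac12\big(e^{-|t-s|}-e^{-t-s}\big).$$

This proves (5). Inserting its Fourier transform into (10) gives (6). ∎

Equation (5) is the finite-degree counterpart of the autocorrelation equation of van Vreeswijk and Sompolinsky (1998).

## 3. Recurrent networks

### 3.1 Random connectivity and main result

There are finitely many populations, of sizes $N_\alpha=p_\alpha N$, and $\alpha(i)$ is the population of neuron $i$. A neuron in $\alpha$ has $K_{\alpha\beta}$ inputs from $\beta$. Its gain $F_\alpha$ is any function of the numbers of active inputs from each population. All parameters except $N$ are fixed. We use two ensembles.

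- **Ensemble I (fixed in-degree).** Each input is drawn independently and uniformly from its source population.
- **Ensemble O (fixed in- and out-degree).** Ensemble I is conditioned on every neuron of $\beta$ having exactly $K_{\alpha\beta}p_\alpha/p_\beta$ synapses onto $\alpha$. These numbers are assumed to be integers.

Let $A_{ij}$ count the synapses from $j$ to $i$, and let $\mathbb E$ average over the graph.

Write $\Phi_\alpha(\mathbf z)$ for $F_\alpha$ with all inputs from $\beta$ set to $z_\beta$. The population equation is

$$\dot{\mathbf z}(t)=-\mathbf z(t)+\Phi(\mathbf z(t-d)).\tag{11}$$

By global stability we mean the following condition.

**(S1)** The only solution of (11) on the whole real line with all components in $[0,1]$ is a constant $\mathbf a$.

This low-dimensional condition does not require weak synapses. For example, a purely inhibitory population with $d<1/K$ satisfies it at every synaptic strength (Section 7.3).

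The expansion (3) at $\mathbf a$ defines slopes $w_{\alpha\beta}$ and the matrices

$$w_{ij}=A_{ij}w_{\alpha(i)\alpha(j)},\qquad M_{\alpha\beta}=K_{\alpha\beta}w_{\alpha\beta},\qquad V_{\alpha\beta}=K_{\alpha\beta}w_{\alpha\beta}^2 .$$

Lemma 1 gives $\mathbf V\mathbf v\le\vartheta\mathbf v$, so $\mathbf V^l=O(\vartheta^l)$.

Let $(q_\alpha)$ be the smallest non-negative solution of (5) that is constant on populations. It is obtained by iteration from zero. By (4), the iteration preserves the bound $q_\alpha(t)\le v_\alpha e^{-\sqrt{1-\vartheta}\,|t|}$. Let $S_\alpha$ be the Fourier transform of $q_\alpha$, and define $D_\alpha$ by (6). Then

$$\mathbf S=|H|^2(\mathbf D+\mathbf V\mathbf S),\tag{12}$$

where $\mathbf S$ and $\mathbf D$ are vectors indexed by populations.

To have a linear model that is defined on every graph, we impose (1) for positive times and set $\mathbf r=0$ before. Its covariance after time $T$ is $\mathbf c^T_{\rm lin}(t)=\langle\mathbf r(T+t)\mathbf r(T)^\top\rangle$.

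**Theorem 2.** *Assume (S1). In both ensembles and for every lag $t$, the stationary covariance matrix of the binary network satisfies*

$$\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\mathbb E\,\big\|\mathbf c(t)-\mathbf c^T_{\rm lin}(t)\big\|_{\rm tr}=0,$$

*where $\|\cdot\|_{\rm tr}$ is the sum of singular values. Moreover, $N^{-1}\sum_i|c_{ii}(t)-q_{\alpha(i)}(t)|\to0$ in probability.*

The time $T$ appears only in the linear model; the binary network is in its stationary state for each $N$. The trace norm controls the distribution of eigenvalues of $\mathbf c(0)$, that is, the principal component spectrum. It also controls all averages $N^{-1}\sum_{ij}B_{ij}c_{ij}(t)$ with $\mathbf B$ of bounded operator norm.

### 3.2 Conditioning on the remote past

Put $R=\lfloor\sqrt{\log N}\rfloor$ and $L=\sqrt R$. We use three properties of the graphs (Section 7.1).

- **(G1)** With probability tending to one, a uniformly chosen neuron has no loop within undirected distance $3R$, and two such neurons have no common ancestor within depth $R$.
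- **(G2)** For each constant $C$, the column sums $b_k$ of $e^{C\mathbf A}$ satisfy $\mathbb E\sum_kb_k^3=O(N)$.
- **(G3)** The empirical law of descendant trees of any fixed depth converges in probability to that of a branching process. A vertex of type $\beta$ has $K_{\alpha\beta}p_\alpha/p_\beta$ children of type $\alpha$ in ensemble O, and independent Poisson numbers with these means in ensemble I.

Consider a time window of length $T$. The clock of $k$ in this window can affect $n_i$ only through a *chain*. This is a path $i=i_0\leftarrow i_1\leftarrow\dots\leftarrow i_l=k$ together with ticks of $i_0,\dots,i_{l-1}$ at decreasing times in the window. A given path carries a chain with probability at most $T^l/l!$.

In the window $(-L,L]$, a chain of length $R$ starts from a given neuron with probability at most $(2KL)^R/R!=o(1)$. This proves the following property.

**Locality.** Given $\mathcal F_{-L}$, the trajectory of $n_i$ up to time $L$ equals a function of the clocks of its ancestors within depth $R$, except with a probability that is uniformly $o(1)$.

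Locality makes the inputs of a typical neuron conditionally independent, as in Derrida et al. (1987). It does not determine their conditional means

$$m_i(t)=\langle n_i(t)\mid\mathcal F_{-L}\rangle.$$

The stationary state at time $-L$ depends on the graph and could hold a pattern that (11) does not see. The next proposition excludes this.

For bounded quantities attached to neurons or pairs of neurons, we use the notation $X\approx Y$. It means that, for fixed time arguments and each fixed $r$, the maximum of $|X-Y|$ within distance $r$ of a uniformly chosen neuron tends to zero in probability. The probability includes the graph and the clocks. The relation is preserved by sums, products, and time integrals against finite measures.

**Proposition 1.** *Let $\bar m_\alpha$ be the average of $m_i$ over population $\alpha$. Then $m_i\approx\bar m_{\alpha(i)}$ and $\bar{\mathbf m}\approx h_d*\Phi(\bar{\mathbf m})$. Under (S1), $m_i\approx a_{\alpha(i)}$.*

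The proof is in Section 7.2.

### 3.3 Covariance of the residuals

We use two stationary copies $\mathbf n,\mathbf n'$ on the same graph. They share their clocks up to a time $t_*\in\{0,\infty\}$ and have independent clocks afterwards. Their residuals are defined by (7).

Let $u$ be a neuron's last tick before $t$ in the first copy, and $u'$ its last tick before $s$ in the second. For functions $Q_k(t,s)$ attached to its inputs, put

$$(\mathcal K\mathbf Q)_\alpha(t,s)=v_\alpha\Pr(u=u')+E\big[1_{u\ne u'}\,\Psi_\alpha(\mathbf Q(u-d,u'-d))\big].$$

Let $\mathbf Q^{t_*}=\lim_r\mathcal K^r0$, an increasing limit, and define

$$\gamma_\alpha^{t_*}=Q_\alpha^{t_*}-\sum_\beta V_{\alpha\beta}\,(h_d\otimes h_d)*Q_\beta^{t_*}.$$

For $t_*=\infty$, the map $\mathcal K$ is the right side of (5). Hence $Q^\infty_\alpha(t,s)=q_\alpha(t-s)$, and by (12), $\gamma_\alpha^\infty$ is the covariance of $h*x_i$.

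For $t_*=0$ and $t>0$, we have $\Pr(u=u')\le e^{-t}$. By (4), the number $\lambda=\max_\alpha\limsup_{t\to\infty}\sup_sQ^0_\alpha(t,s)/v_\alpha$ satisfies $\lambda\le\vartheta\lambda$. Therefore

$$Q^0_\alpha(t,s)\to0,\qquad\gamma_\alpha^0(t,s)\to0\qquad(t\to\infty),\tag{13}$$

uniformly in $s$.

**Lemma 2.** *Under (S1),*

$$\langle\delta n_i(t)\,\delta n_i'(s)\rangle\approx Q^{t_*}_{\alpha(i)}(t,s),\qquad\langle\xi_i(t)\,\xi_j'(s)\rangle\approx\delta_{ij}\,\gamma^{t_*}_{\alpha(i)}(t,s).$$

*Proof.* Put $P_i(t,s)=\langle\delta n_i(t)\delta n'_i(s)\mid\mathcal F_{-L}\rangle$. By locality and (G1), the inputs of $i$ and its clock are conditionally independent up to an error $o(1)$.

Distinguish $u=u'$ from $u\ne u'$, as in the derivation of (5). In the first case the two states are equal and have conditional mean $\approx a_i$, which contributes $v_i$. In the second case, multiply the two expansions (3). A term with different sets $U,U'$ contains a factor $m_k-a_k\approx0$. Thus $P_i\approx\mathcal K(P_k:k\text{ an input of }i)$.

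By Cauchy–Schwarz and Proposition 1, $|P_k|\le v_k$ up to a vanishing error. It therefore suffices to show that $r$ applications of $\mathcal K$ along the ancestor tree converge pointwise to $\mathbf Q=\mathbf Q^{t_*}$, uniformly over boundary data between $-\mathbf v$ and $\mathbf v$.

For the upper bound, the result is at most $\mathcal K^r\mathbf v$. With $\pi=\Pr(u\neq u')$ we have $\mathbf v-\mathbf Q\le\pi\mathbf v$, and so

$$\mathbf v-\mathcal K\mathbf v\ge(1-\vartheta)\pi\mathbf v\ge(1-\vartheta)(\mathbf v-\mathbf Q).$$

The polynomial $\Psi$ has non-negative coefficients, so $\mathcal K$ is increasing and convex on the segment from $\mathbf Q$ to $\mathbf v$. Consequently

$$\mathcal K\big(\mathbf Q+\lambda(\mathbf v-\mathbf Q)\big)\le(1-\lambda)\mathbf Q+\lambda\mathcal K\mathbf v\le\mathbf Q+\vartheta\lambda(\mathbf v-\mathbf Q),$$

and $\mathcal K^r\mathbf v\le\mathbf Q+\vartheta^r\mathbf v$.

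For the lower bound, (4) shows that the data are at least $-\vartheta^{r_1}\mathbf v$ after $r_1$ steps. The map $\mathcal K$ is increasing on non-negative data and has a finite Lipschitz constant $C$ in the supremum norm. After $r_2$ further steps, the data are thus at least $\mathcal K^{r_2}0-C^{r_2}\vartheta^{r_1}$. Letting $r_1\to\infty$ and then $r_2\to\infty$ proves the first claim.

For the second claim, repeat the proof of (9) conditionally on $\mathcal F_{-L}$. Locality and (G1) supply each independence used there, up to $o(1)$. The independent factor in (8) has conditional mean $m_k-a_k\approx0$. Hence $\langle\xi_i\xi_j'\rangle\approx0$ for $i\ne j$.

In the same way, the residual of $i$ in either copy is asymptotically orthogonal to the inputs of $i$ in either copy. Distinct inputs are also asymptotically orthogonal. Expanding $\langle\delta n_i\delta n_i'\rangle$ by (7) gives the diagonal term. ∎

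The residuals of nearby neurons also decorrelate without (S1), for instance during a population oscillation. By locality and (G1), the population activity satisfies $\bar{\mathbf n}\approx\bar{\mathbf m}$, and $\bar{\mathbf m}$ is determined by $\mathcal F_{-L}$. If (3) is expanded around $\bar{\mathbf n}(t)$, with slopes $\mathbf w(t)$, Proposition 1 and the same argument give $\langle\xi_i(t)\xi_j(s)\rangle\approx0$ for $i\neq j$.

### 3.4 From nearby pairs to the full matrix

Let $\mathbf G=\sum_{l\ge0}\mathbf w^lh_d^{*l}$ be the propagator, where $h_d^{*0}$ is the unit mass at zero. For kernels $\gamma_\alpha$, define

$$\mathbf c[\gamma](t,s)=\int_{[0,t]}\int_{[0,s]}\mathbf G(du)\ \mathrm{diag}\big(\gamma_{\alpha(k)}(t-u,s-u')\big)\ \mathbf G(du')^\top.$$

Then $\mathbf c_{\rm lin}^T(t)=\mathbf c[\gamma^\infty](T+t,T)$. A tilde denotes subtraction of the conditional mean given $\mathcal F_0$, and $|\cdot|_1$ is the sum of the absolute values of all matrix entries.

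**Lemma 3.** *Under (S1), for fixed $t,s\ge0$,*

$$\mathbb E\,\big|\langle\tilde{\mathbf n}(t)\tilde{\mathbf n}(s)^\top\rangle-\mathbf c[\gamma^\infty-\gamma^0](t,s)\big|_1=o(N).$$

*Proof.* Since $\tilde{\mathbf n}$ vanishes at negative times, (7) gives $\tilde{\mathbf n}=\mathbf G*\tilde{\boldsymbol\xi}$. With $t_*=0$ we have $\langle\tilde\xi_i\tilde\xi_j\rangle=\langle\xi_i\xi_j\rangle-\langle\xi_i\xi'_j\rangle$. By Lemma 2, the error matrix

$$\mathbf E=\langle\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^\top\rangle-\mathrm{diag}(\gamma^\infty-\gamma^0)$$

thus satisfies $E_{ij}\approx0$.

Let $T=\max(t,s)$ and $\mathbf B=e^{(T+1)\mathbf A}$, and let $b^{(l)}$ be the column sums of $\mathbf B^l$. On $[0,T]$ we have $|\mathbf G(du)|\le\mathbf B\,(\delta_0(du)+du)$ entrywise. By dominated convergence, with the domination given by (15) below, it suffices to prove for fixed time arguments that

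$$\mathbb E\sum_{ij}b_i^{(1)}|E_{ij}|\,b_j^{(1)}=o(N).\tag{14}$$

Let $\mathcal I_i$ be the set of neurons reached by chains from $i$ in $(0,T]$. It can be found by revealing only the clocks of its members, and $\Pr(k\in\mathcal I_i)\le(e^{T\mathbf A})_{ik}$.

Given $\mathcal F_0$, take two independent families of clocks. Form a third by using the first on $\mathcal I_i$ and the second elsewhere. It has the same law and reproduces $n_i$ of the first family. It also reproduces $n_j$ of the second, unless the independent sets $\mathcal I_i$ and $\mathcal I_j$ meet. The conditional covariance of $n_i$ and $n_j$ is therefore at most $(e^{T\mathbf A}e^{T\mathbf A^\top})_{ij}$ in absolute value. It follows that

$$|\mathbf E|\le C\,\mathbf B\mathbf B^\top\quad\text{entrywise.}\tag{15}$$

The terms of degree greater than $r$ in the series for $\mathbf B$ sum to at most $2^{-r}\mathbf B^2$. Pairs without a common ancestor within depth $r$ hence contribute at most $C2^{1-r}\,\mathbb E\sum_k(b_k^{(3)})^2=O(2^{-r}N)$ to (14).

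Group the remaining pairs by a common ancestor $k$. Each group contributes at most $(r!\,b_k^{(2)})^2\max|E_{ij}|$, where the maximum is over pairs within distance $r$ of $k$. For uniformly chosen $k$, this maximum is bounded and tends to zero in probability. By (G2) and Hölder's inequality, the total is $o(N)$. Letting $r\to\infty$ proves (14). ∎

*Proof of Theorem 2.* The claim about $c_{ii}$ follows from Lemma 2 and Proposition 1.

Let $\hat{\mathbf n}=\mathbf n-\tilde{\mathbf n}$. By stationarity,

$$\mathbf c(t)=\langle\tilde{\mathbf n}(T+t)\tilde{\mathbf n}(T)^\top\rangle+\mathrm{Cov}\big(\hat{\mathbf n}(T+t),\hat{\mathbf n}(T)\big).\tag{16}$$

The trace norm of the last term is at most $\langle|\hat{\mathbf n}(T+t)-\mathbf a|^2\rangle^{1/2}\langle|\hat{\mathbf n}(T)-\mathbf a|^2\rangle^{1/2}$. Lemma 2 gives

$$N^{-1}\,\mathbb E\langle|\hat{\mathbf n}(T)-\mathbf a|^2\rangle\to\sum_\alpha p_\alpha Q_\alpha^0(T,T),$$

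which vanishes as $T\to\infty$ by (13).

Since $\|\cdot\|_{\rm tr}\le|\cdot|_1$, Lemma 3 leaves only $\mathbf c[\gamma^0](T+t,T)$ to estimate. Its trace norm is at most

$$\sum_{l,l'}\|\mathbf w^l\|_F\,\|\mathbf w^{l'}\|_F\;g_{ll'}(T).$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $g_{ll'}(T)$ is the maximum over $\alpha$ of the absolute value of the integral of $\gamma_\alpha^0$ against $h_d^{*l}\otimes h_d^{*l'}$.

We have $\|\mathbf w^l\|_F^2\le NK^{2l}$ and $g_{ll'}\le C(T+|t|)^{l+l'}/(l!\,l'!)$, so $N\to\infty$ can be taken term by term. By (G1),

$$N^{-1}\,\mathbb E\|\mathbf w^l\|_F^2\to\sum_{\alpha\beta}p_\alpha(\mathbf V^l)_{\alpha\beta}=O(\vartheta^l).$$

The $g_{ll'}(T)$ are uniformly bounded, and each tends to zero as $T\to\infty$ by (13). Dominated convergence completes the proof. ∎

## 4. Population-averaged covariances

Let $\bar n_\alpha=N_\alpha^{-1}\sum_{i\in\alpha}n_i$. Its covariances are of order $1/N$ and are not resolved by Theorem 2. Besides the stationary covariance $\bar{\mathbf c}(t)$, we consider

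$$\bar{\mathbf c}^{\,T}(t)=\big\langle\mathrm{Cov}\big(\bar{\mathbf n}(T+t),\bar{\mathbf n}(T)\mid\mathcal F_0\big)\big\rangle .$$

This is the covariance across trials that start from a common state drawn from the stationary distribution. We need the usual condition on the poles.

**(S2)** $\det(1-H_d(\omega)\mathbf M)\ne0$ for $\mathrm{Im}\,\omega\le0$.

**Theorem 3.** *(a) Assume (S1) and (S2). As $N\to\infty$, $N\bar{\mathbf c}^{\,T}(t)$ converges in probability to a deterministic matrix. As $T\to\infty$, this matrix converges to the function $\bar{\mathbf c}_*(t)$ with Fourier transform*

$$\bar{\mathbf C}_{\rm I}=(1-H_d\mathbf M)^{-1}\,\mathrm{diag}(S_\alpha/p_\alpha)\,(1-H_d\mathbf M)^{-\dagger}\qquad\text{in ensemble I},\tag{17}$$

$$\bar{\mathbf C}_{\rm O}=(H_d^{-1}-\mathbf M)^{-1}\,\mathrm{diag}(D_\alpha/p_\alpha)\,(H_d^{-1}-\mathbf M)^{-\dagger}\qquad\text{in ensemble O}.\tag{18}$$

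*(b) Let $\kappa_{\alpha\beta}$ be the largest change of $F_\alpha$ that one input from $\beta$ can cause. If $\kappa=\max_\alpha\sum_\beta K_{\alpha\beta}\kappa_{\alpha\beta}<1$, then also $N\bar{\mathbf c}(t)\to\bar{\mathbf c}_*(t)$ in probability.*

*Proof of (a).* Let $\mathbf u_k$ be the vector of measures with components $p_\alpha^{-1}\sum_{i\in\alpha}G_{ik}$. It is the population response to an impulse at neuron $k$. For such a vector, write

$$[\mathbf u]_\beta=\int_{[0,T+t]}\int_{[0,T]}(\gamma^\infty_\beta-\gamma_\beta^0)(T+t-s,\,T-s')\ \mathbf u(ds)\,\mathbf u(ds')^\top .$$

Lemma 3 gives $N\bar{\mathbf c}^{\,T}(t)=N^{-1}\sum_k[\mathbf u_k]_{\alpha(k)}+o(1)$. Truncate the paths as in that lemma, and apply (G2) and (G3). The sum converges to $\sum_\beta p_\beta E[\mathbf u_\beta]_\beta$, where $\mathbf u_\beta$ is the response on the branching process with a root of type $\beta$.

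Summing the expected path weights gives $E\mathbf u_\beta=\bar{\mathbf G}\mathbf e_\beta/p_\beta$, where $\bar{\mathbf G}=\sum_l\mathbf M^lh_d^{*l}$. In ensemble O, $\mathbf u_\beta$ equals this mean.

In ensemble I, reveal the generations one at a time. Let $Z^{(l)}_\alpha$ be the total weight of the paths to vertices of type $\alpha$ in generation $l$, minus its conditional mean given the earlier generations. The martingale decomposition of $\mathbf u_\beta$ on bounded time intervals is

$$\mathbf u_\beta=\sum_{l\ge0}\sum_\alpha Z_\alpha^{(l)}\;h_d^{*l}*E\mathbf u_\alpha,\qquad Z_\alpha^{(0)}=\delta_{\alpha\beta}.$$

The numbers of children are independent and Poisson, so the $Z_\alpha^{(l)}$ are orthogonal. Their second moments equal the expected sums of squared path weights, which are $(p_\alpha/p_\beta)(\mathbf V^l)_{\alpha\beta}$. The limit in $N$ is therefore

$$\sum_{l\ge0}\sum_{\alpha\beta}\frac{(\mathbf V^l)_{\alpha\beta}}{p_\alpha}\,\big[h_d^{*l}*\bar{\mathbf G}\mathbf e_\alpha\big]_\beta .\tag{19}$$

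In ensemble O only the term $l=0$ is present.

The Paley–Wiener theorem states that a causal integrable matrix kernel $k$ has an integrable resolvent if $\det(1-\hat k(\omega))\neq0$ for $\mathrm{Im}\,\omega\le0$ (Gripenberg et al., 1990, Ch. 2). By (S2), $\bar{\mathbf G}$ is thus a finite measure. Together with $\mathbf V^l=O(\vartheta^l)$ and (13), this allows $T\to\infty$ in (19) by dominated convergence.

The Fourier transform of the limit is $(1-H_d\mathbf M)^{-1}\mathrm{diag}(X_\alpha/p_\alpha)(1-H_d\mathbf M)^{-\dagger}$. In ensemble O, $\mathbf X=|H|^2\mathbf D$. In ensemble I, $\mathbf X=\sum_l(|H|^2\mathbf V)^l|H|^2\mathbf D=\mathbf S$ by (12). ∎

*Proof of (b).* The map $\Phi$ is a contraction in the maximum norm, so (S1) and (S2) hold. By (16), it remains to show that $N\,\mathbb E\,\mathrm{Var}\langle\bar n_\alpha(T)\mid\mathcal F_0\rangle\to0$ as $T\to\infty$, uniformly in $N$.

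Put $W_{ij}=A_{ij}\kappa_{\alpha(i)\alpha(j)}$. Insert one tick into the clock of $k$ and keep all other ticks and marks. As functions of the elapsed time, the probabilities $\boldsymbol\eta$ that states differ satisfy $\boldsymbol\eta\le h\,\mathbf e_k+h_d*\mathbf W\boldsymbol\eta$, for every past.

The martingale $s\mapsto\langle\bar n_\alpha(T)\mid\mathcal F_s\rangle$ is driven by the Poisson clocks. Its variance is the time integral of its mean squared jumps, summed over neurons. Minkowski's inequality gives

$$\big(\mathbb E\,\mathrm{Var}\langle\bar n_\alpha(T)\mid\mathcal F_0\rangle\big)^{1/2}\le\frac1{N_\alpha}\sum_l\big(\mathbb E|\mathbf 1^\top\mathbf W^l|^2\big)^{1/2}\,\|h*h_d^{*l}\|_{L^2(T,\infty)} .$$

By Section 7.1, $\mathbb E|\mathbf 1^\top\mathbf W^l|^2\le CN(l+1)^2\kappa^{2l}$. Each $L^2$ norm is at most one and tends to zero as $T\to\infty$. ∎

Both classes of linear rate model thus occur for binary neurons. For fixed in-degree the population behaves as a model with output noise, and the noise spectrum is the measurable spectrum of a single neuron.

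In the network of Grytskyy et al., excitatory and inhibitory neurons have the same in-degrees and the same gain. Then $q$, $S$ and $D$ do not depend on the population, and (12) gives

$$\bar{\mathbf C}_{\rm I}(\omega)=\frac{1+\omega^2}{1+\omega^2-\sigma^2}\,\bar{\mathbf C}_{\rm O}(\omega),\qquad\sigma^2=\sum_\beta K_{\alpha\beta}w_{\alpha\beta}^2\le\vartheta .$$

This is the exact form, for sparse binary networks, of the discrepancy between fixed in-degree and fixed out-degree that they observed in linear networks. The factor $1/(1-\sigma^2)$ at zero frequency is familiar from linear random networks (Dahmen et al., 2019). Here Lemma 1 keeps it finite.

For this network, (5) reads $\ddot q=q-\Psi(q)$ for $t>0$, with $q(0)=v$ and $\dot q(0+)=-\rho^2/2$. One integration yields the white part of the noise,

$$\rho^2=2\Big(v^2-2\int_0^v\Psi(q)\,dq\Big)^{1/2}.$$

It reduces to the known value $2a(1-a)$ when the coupling vanishes.

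## 5. Hawkes processes and leaky integrate-and-fire neurons

For spiking neurons the analogue of Theorem 1 fails already with three cells. Let $s_0$ be a stationary Poisson spike train. Let $s_1,s_2$ be the outputs of two neurons that are independent and identically distributed given $s_0$. Let $X_1,X_2$ be their spike counts in a fixed interval, assumed square integrable, and put $Y=\langle X_1\mid s_0\rangle$.

**Proposition 2.** *Consider any linear rate model on this motif, with arbitrary kernels and arbitrary mutually uncorrelated noises, that reproduces the covariances of $s_0$ with $s_0$, $s_1$ and $s_2$. Its prediction for $\mathrm{Cov}(X_1,X_2)$ is at most the true value. Equality holds only if $Y$ is an affine functional of $s_0$ with a non-negative kernel. The inequality is strict whenever $Y$ is bounded and not constant.*

*Proof.* Let $\nu$ be the rate of $s_0$. Let $Y_{\rm lin}=\langle Y\rangle+\int k\,(ds_0-\nu\,dt)$ be the orthogonal projection of $Y$ on the affine functionals of $s_0$. The linear model predicts $\mathrm{Var}\,Y_{\rm lin}$. By conditional independence, the true covariance is

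$$\mathrm{Var}\,Y=\mathrm{Var}\,Y_{\rm lin}+\langle(Y-Y_{\rm lin})^2\rangle.$$

Suppose $Y=Y_{\rm lin}$. If $k<-\delta<0$ on a set of finite positive measure, then arbitrarily many spikes can fall into this set, independently of the other spikes. This contradicts $Y\ge0$, so $k\ge0$. If $Y$ is bounded, the same argument gives $k\le0$, and $Y$ is constant. ∎

For a rectifying Hawkes neuron with intensity $[\nu_1+Jh_d*s_0]_+$, where $\nu_1>0>J$, the variable $Y$ is bounded and not constant. For an integrate-and-fire neuron with an absolute refractory period, $Y$ is bounded. The linear model then strictly underestimates the covariance whenever the mean count responds to $s_0$.

## 6. Discussion

The models unified by Grytskyy et al. share the form of their linear theory but differ in its validity. For binary neurons the linear rate model is an identity on networks without loops. In sparse recurrent networks with a globally stable working point it becomes exact as $N\to\infty$, however strong the synapses. The non-linearity enters only through the working point, the averaged slopes and the noise spectrum (6). For the spiking neurons of Section 5, no choice of kernels or noise spectra achieves this. Agreement between linear theory and simulations of binary networks with strong synapses is therefore not evidence that the theory is equally accurate for spiking networks.

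Our results have limits. They concern bounded in-degree and strictly positive noise, so they do not cover $K\propto N$ or deterministic thresholds. The entropy argument gives no rate of convergence.

One question remains open within our setting. Without the contraction condition of Theorem 3(b), we have not shown that the plain stationary population covariance equals (17) or (18). By (16), these formulas give an asymptotic lower bound on the population variance. Any excess must be predictable from the arbitrarily remote past. We expect no such excess under (S1) and (S2), but excluding it requires control of loops of length of order $\log N$.

## 7. Appendix

### 7.1 Properties of the random graphs

Properties (G1) and (G3) are the standard local tree structure of sparse random graphs. The expected number of paths of length $O(R)$ that start at a given neuron and close a loop is $e^{O(R)}/N=o(1)$. The same bound holds for paths joining two uniformly chosen neurons. In ensemble I, each of $K_{\alpha\beta}N_\alpha$ inputs selects a given neuron with probability $1/N_\beta$, which gives the Poisson limit. Explorations from two uniformly chosen neurons are asymptotically independent, which gives convergence in probability.

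In ensemble O, the column sums in (G2) are bounded, and those of $\mathbf W^l$ are $O(\kappa^l)$.

In ensemble I, follow prescribed sequences of $l$ and $l'$ inputs backwards from two uniformly chosen neurons. Until the second path meets the first, each of its steps either repeats one of its earlier steps or selects a fresh uniform neuron. They meet with probability at most $(l+1)(l'+1)/\min_\alpha N_\alpha$. Summing over path weights gives $\mathbb E|\mathbf 1^\top\mathbf W^l|^2\le CN(l+1)^2\kappa^{2l}$. Applying the same estimate to a third path, and summing with the weights $C^l/l!$, gives (G2).

By (G2) and the bounded in-degree, a set of $o(N)$ neurons has only $o(N)$ neurons within any fixed distance. To prove a relation $\approx$ for single neurons, it thus suffices to prove it on average over neurons.

### 7.2 The working point in the stationary state

We prove Proposition 1. The counting bound is a directed version of the first-moment bounds of Bowen (2010) and Backhausz and Szegedy (2018). Observing continuous labels through added noise follows Backhausz and Szegedy (2019). We write $\mathsf H$ for entropy and $\mathrm{KL}$ for relative entropy.

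**Counting.** Label the neurons by letters $y_i$ from a finite alphabet. The *type* $\mu=(\mu_\alpha)$ of a labelling consists of the empirical laws, over $i\in\alpha$, of the pair formed by $y_i$ and the vector $y_{\partial i}$ of input labels. Let $\nu_\alpha$ and $\mu_\alpha^\partial$ be the two marginals, and put $\nu_\alpha^\otimes=\bigotimes_\beta\nu_\beta^{\otimes K_{\alpha\beta}}$.

At most $\exp\sum_\alpha N_\alpha\mathsf H(\nu_\alpha)$ labellings have the marginals $\nu_\alpha$. Fix one of them. In ensemble I the vectors $y_{\partial i}$ are independent with laws $\nu_\alpha^\otimes$. The probability of type $\mu$ is then at most $\exp[-\sum_\alpha N_\alpha\mathrm{KL}(\mu_\alpha\|\nu_\alpha\otimes\nu_\alpha^\otimes)]$.

In ensemble O the input labels have the same law, conditioned on the labels in each projection $\beta\to\alpha$ having empirical law $\nu_\beta$. This event has probability at least $N^{-C}$, so the bound changes by a polynomial factor.

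There are polynomially many types. By Markov's inequality, with probability tending to one, every type is realized by at most $e^{N\Sigma(\mu)+\sqrt N}$ labellings, where

$$\Sigma(\mu)=\sum_\alpha p_\alpha\Big[\mathsf H_{\mu_\alpha}(y\mid y_\partial)-\mathrm{KL}(\mu_\alpha^\partial\|\nu_\alpha^\otimes)\Big].\tag{20}$$

**Passing to the tree.** Every subsequence of sizes has a further subsequence along which, almost surely, the counting bound eventually holds for each alphabet and the exceptional fractions in (G1) vanish. Fix such a sequence of graphs, and fix an arbitrary past up to time $-L$ for each of them.

After time $-L$, the functions $m_i$ are 1-Lipschitz. By locality, for neurons without nearby loops,

$$\dot m_i=-m_i+f_i+o(1),\qquad f_i(t):=F_i(\mathbf m(t-d)).$$

Choose a root $o$ uniformly in population $\alpha$, and unfold its ancestors into a tree. We write $|k|$ for the depth of a vertex $k$. By compactness, along a subsequence the family $(m_k)$ converges in law, for each $\alpha$, to a random family on this tree with

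$$m_k=h*f_k,\qquad f_k(t)=F_k(m_{\partial k}(t-d)),\qquad t\in\mathbb R.\tag{21}$$

We will show that $m_o$ is deterministic.

Attach to each vertex the observation $dZ_k=f_k\,dt+\sqrt\varepsilon\,dB_k$, where the $B_k$ are independent Brownian motions. For a time interval $I$, let $\mathsf P^I_\alpha$ be the law of all increments of these observations in $I$. Let $\mathsf P_\alpha^{I,\partial}$ be the same law with the root omitted. Define

$$\Delta(I)=\sum_\alpha p_\alpha\,\mathrm{KL}\Big(\mathsf P_\alpha^{I,\partial}\,\Big\|\,\bigotimes_\beta(\mathsf P_\beta^I)^{\otimes K_{\alpha\beta}}\Big),$$

$$e_I(t)=\sum_\alpha p_\alpha\,E_\alpha\mathrm{Var}\big(f_o(t)\mid Z_k|_I,\ k\ne o\big).$$

The first quantity measures the dependence between the input subtrees. The second is the error of predicting the root from its ancestors.

**Step 1: dependence is bounded by prediction error.** We claim that for bounded $I$,

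$$\Delta(I)\le\frac1{2\varepsilon}\int_Ie_I(t)\,dt.\tag{22}$$

Take increasing finite partitions $\mathcal P_r$ that generate the Borel sets of the path space on $I$. On the finite graph, draw independent observations $Z_i$, and let $z_i$ be the cell of $\mathcal P_r$ containing $Z_i$. Let $y_i$ list these cells on the ancestor tree of $i$ up to depth $r$. The labellings $\mathbf y$ and $\mathbf z$ determine each other. The counting bound therefore gives

$$\sum_i\mathsf H(z_i)=\mathsf H(\mathbf y)\le N\,E\,\Sigma(\text{type of }\mathbf y)+o(N).$$

The relative entropy between observations with drifts $f$ and $\hat f$ is $(2\varepsilon)^{-1}\int_I(f-\hat f)^2$. In particular, cell probabilities are continuous in the drift. By (G1), the mean of the type converges to the corresponding law on the tree, and its variance vanishes.

The function $\Sigma$ is upper semicontinuous and bounded above. The input labels determine all of $y_o$ except $z_o$. In the limit, the relative entropy term of (20) is thus at most

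$$\sum_\alpha p_\alpha\big[\mathsf H(z_o\mid z_k,\ 1\le|k|\le r+1)-\mathsf H(z_o\mid f_o)\big].$$

Let $\hat f$ be the conditional mean of $f_o$ given these $z_k$. Bound the first entropy by the cross entropy with the law of $z_o$ under drift $\hat f$. By data processing, the bracket is at most $(2\varepsilon)^{-1}E_\alpha\int_I(f_o-\hat f)^2$. As $r\to\infty$, the relative entropies increase to $\Delta(I)$ and the predictors converge in $L^2$. This proves (22).

**Step 2: the prediction error decays.** If $I\supset[s,t]$, then

$$e_I(t)\le Ce^{-c(t-s)},\tag{23}$$

where $C,c>0$ depend only on $K$, $d$ and $\varepsilon$.

For a vertex $k$ at depth $r\ge1$, put $\hat m_k(u)=\frac12$ for $u\le s$, and

$$\hat m_k(u)=\tfrac12e^{-(u-s)}+\int_s^ue^{-(u-u')}\,dZ_k(u')\qquad\text{for }u>s.$$

Given the family $(m_k)$, these estimates are independent. Their means lie in $[\varepsilon,1-\varepsilon]$ and their variances are at most $\varepsilon/2$, so they have level 1. Their bias is at most $e^{-(u-s)/2}$.

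Propagate them to the root by (21). By Lemma 1, the resulting estimate of $f_o(t)$ has variance at most $\vartheta^r$, and the means also follow (21). Each level multiplies the bound on the bias by at most $\Lambda=2Ke^{d/2}$. The mean squared error is thus at most $\vartheta^r+\Lambda^{2r}e^{-(t-s)}$. Choosing $r=1+\lfloor(t-s)/(4\log\Lambda)\rfloor$ proves (23).

These estimates hold for every solution of (21). Letting $s\to-\infty$ through the integers shows that each $m_k$ is almost surely a fixed measurable function of the observations on its subtree.

**Step 3: the inputs are independent.** Martingale convergence and (23) extend (22) to $I=[s,\infty)$. They also give $\Delta([s,\infty))\le C$ for all $s$. Hence

$$\Delta(\mathbb R)=\lim_{s\to-\infty}\Delta([s,\infty))<\infty.$$

The joint law of the input subtrees is thus absolutely continuous with respect to the product of the laws $\mathsf P_\beta^{\mathbb R}$. By induction, the joint law of the subtrees at depth $r$ has a density $g$ with respect to the corresponding product law $\mathsf Q$.

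Let $\mathcal H_s$ be generated by the increments after time $s$ in these subtrees. Put $g_s=E_{\mathsf Q}[g\mid\mathcal H_s]$ and $\hat f(t)=E_{\mathsf Q}[f_o(t)\mid\mathcal H_s]$.

Under $\mathsf Q$, the trajectories $m_k$ at depth $r$ are conditionally independent given $\mathcal H_s$. They take values in $[0,1]$, so they have level 1. By Lemma 1, the conditional variance of $f_o(t)$ is at most $\vartheta^r$. Therefore

$$E_{\mathsf Q}\big[g\,(f_o(t)-\hat f(t))^2\big]\le\vartheta^r+E_{\mathsf Q}|g-g_s|.$$

The right side does not depend on $t$, and its last term vanishes as $s\to-\infty$ by martingale convergence. Since $r$ is arbitrary, $\sup_te_{[s,\infty)}(t)\to0$. Dominated convergence in (22), with the bound (23), now gives $\Delta(\mathbb R)=0$.

**Conclusion.** The subtrees at every depth are independent, with the laws $\mathsf P_\beta^{\mathbb R}$. Lemma 1 gives $\mathrm{Var}\,m_o(t)\le\vartheta^r$ for every $r$. So $m_o$ is a deterministic function $z_\alpha$, and each input from $\beta$ carries $z_\beta$. By (21), $\mathbf z$ solves (11) on the real line. Under (S1) it equals $\mathbf a$. This holds for every subsequential limit and every choice of pasts, which proves Proposition 1. ∎

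### 7.3 A criterion for stability

Suppose all populations have the same in-degrees and the same gain. Bounded solutions of (11) on the real line then have equal components. They solve a scalar equation with a function $\Phi$, and the only possible non-zero eigenvalue of $\mathbf M$ is $\Phi'(a)$.

For $d=0$, such solutions are monotone and converge to fixed points at both ends. Hence (S1) and (S2) hold if $\Phi$ has a unique fixed point and $\Phi'(a)<1$.

Now let $d\ge0$, let $\Phi$ be non-increasing, and suppose $d\ell<1$, where $\ell=\max|\Phi'|$. Put $y=z-a$ and assume $Y=\sup|y|>0$. Passing to a limit of translates, we may take $|y(0)|=Y$, say $y(0)=Y$. Then $\dot y(0)=0$ forces $y(-d)<0$. Integrating (11) over $[-d,0]$ gives $Y\le d\ell Y$, a contradiction. This proves (S1).

A root of $\lambda+1=\Phi'(a)e^{-\lambda d}$ with $\mathrm{Re}\,\lambda\ge0$ satisfies $|\mathrm{Im}\,\lambda|\le d\ell\,|\mathrm{Im}\,\lambda|$. It is therefore real, which is impossible since $\Phi'(a)\le0$. This proves (S2). In a purely inhibitory population $-K\le\Phi'\le0$, so $d<1/K$ suffices at every synaptic strength.
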